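\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\def\m#1{\boldsymbol{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Deterministic Cram\'er--Rao Bounds for Coherent Sources: A Short Proof of the Rank-Versus-Coherence Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multipath propagation makes the source matrix in direction-of-arrival (DOA) estimation low-rank, with rows that are proportional within groups. Zheng and Yang recently compared the effects of these two structures on the deterministic Cram\'er--Rao bound (CRB) of a uniform linear array, at points where the Fisher information is nonsingular. They showed that knowing the rank leaves the frequency CRB unchanged. Knowing the groups lowers it for almost all frequencies and fading coefficients, provided that there are at least two sources, their waveforms are pairwise incoherent, and some source has several paths. We give a shorter, self-contained proof of both results, together with the accompanying inequalities for the source CRB. The rank result follows because left multiplication preserves the low-rank model. The coherence result reduces to one scalar equation, which either determines a fading coefficient or makes one frequency a root of a nonzero polynomial. Under the same assumptions, the argument covers real-analytic array manifolds on connected parameter domains of any dimension.
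\end{abstract}

\begin{IEEEkeywords}
DOA estimation, Cram\'er--Rao bound, coherent sources, low-rank model.
\end{IEEEkeywords}

\section{Introduction}
The accuracy of direction-of-arrival (DOA) estimators is commonly measured against the Cram\'er--Rao bound (CRB) \cite{SN}. When a waveform reaches the array along several paths, the corresponding rows of the source matrix are proportional. An estimator may ignore this fact, use only the resulting rank deficiency, or use the full grouping of the paths. These choices lead to the general, low-rank, and coherence models, each with its own CRB.

For stochastic sources, Stoica \emph{et al.} \cite{SOVM} found that the rank does not affect the DOA bound. Gains from the grouping were observed numerically for stochastic sources in \cite{Xie} and for deterministic sources in \cite{Choi}; see the account in \cite{ZY}. Zheng and Yang \cite{ZY} then settled the deterministic case. Their Theorems 2 and 3 are restated below as Theorems \ref{thm:rank} and \ref{thm:coh}, and theirs is the only earlier proof known to us. It derives a tangent-space criterion, writes out the Fisher information matrix (FIM) and both constraint Jacobians, and analyzes two block linear systems. Genericity is obtained from analyticity in all the parameters and an explicit evaluation on a Fourier grid.

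In this paper we prove the same two theorems without these computations. Throughout, the FIM is assumed nonsingular, as in \cite{ZY}. The contributions are as follows.
\begin{itemize}
\item We keep the source perturbation as a matrix. The direction to be tested is then $\m{W}\m{S}$, a left multiple of the source matrix $\m{S}$, and the rank result is immediate.
\item For two or more pairwise-incoherent sources, one of which has several paths, we reduce the coherence result to a scalar equation involving three paths. Genericity follows by counting the roots of a polynomial in one variable. This polynomial is nonzero because the FIM is nonsingular, so no special configuration has to be constructed.
\item In the same setting, the proof extends to real-analytic manifolds on connected domains, without the spanning hypothesis of \cite{ZY}. For uniform linear arrays (ULAs), a short additional argument shows that only one frequency needs to be generic.
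\end{itemize}
Table \ref{tab} compares the two proofs. The idea of testing nuisance directions against the tangent space is that of \cite[Proposition 1]{ZY}, and we reprove the form we need. Eliminating nuisance parameters by projection is classical \cite{SM,SL}. Projecting a derivative away from other steering vectors, and expanding near its frequency, appear in the treatment of general arrays in \cite[Appendices E and F]{ZY}. We use a one-column version of that device.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}
\label{tab}
\footnotesize
\begin{tabular}{@{}p{0.17\linewidth}p{0.42\linewidth}p{0.29\linewidth}@{}}
\toprule
Step & Proof in \cite{ZY} & This paper\\
\midrule
Criterion & Schur complement, FIM blocks, three real--complex lemmas & One least-squares fit\\
Rank & Kronecker-form Jacobian and a block system & Vary $\m{\Phi}$ along $\m{W}\m{\Phi}$\\
Coherence & Block Jacobian and block elimination & Product rule on two rows\\
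Genericity & Multivariate analyticity and Fourier-grid sums & Roots of one polynomial\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:model} sets up the models and the bounds. Section \ref{sec:main} contains the two theorems and their complete proofs. Section \ref{sec:ext} gives the extensions, and Section \ref{sec:con} concludes.

We write $\m{X}^T$, $\m{X}^H$, $\m{X}^\dagger$, $\col(\m{X})$ and $\m{X}_{k,:}$ for the transpose, conjugate transpose, pseudoinverse, column space and $k$-th row of $\m{X}$. The vector $\m{e}_k$ is the $k$-th standard basis vector, and $\succeq$ is the positive semidefinite order. Stacking real and imaginary parts identifies $\mathbb{C}^{K\times L}$ with $\mathbb{R}^{2KL}$. A property is \emph{generic} if it holds outside a set of Lebesgue measure zero.

\section{Signal Model and Preparations}\label{sec:model}
\subsection{Signal Model}
A ULA with $N$ sensors records $L$ snapshots of $D$ sources. Source $d$ arrives along $P_d$ paths, and $K=\sum_d P_d$. The data are
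\begin{equation}
\m{Y}=\m{A}\m{S}+\m{E},\qquad \m{A}=[\m{a}(f_1),\dots,\m{a}(f_K)],
\end{equation}
where $\m{a}(f)=[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}]^T$, $f_k\in[-\frac12,\frac12)$, and the entries of $\m{E}$ are independent circular Gaussian variables of variance $\sigma$. If path $k$ belongs to source $d$, then
\begin{equation}\label{eq:rows}
\m{S}_{k,:}=\rho_k\m{c}_d ,
\end{equation}
where $\rho_k\in\mathbb{C}$ is a fading coefficient and the waveform $\m{c}_d$ is the $d$-th row of $\m{C}\in\mathbb{C}^{D\times L}$. We call $\m{C}$ \emph{pairwise incoherent} if any two of its rows are linearly independent. The vectors $\m{f}$ and $\m{\rho}$ collect the $f_k$ and the $\rho_k$.

\subsection{Three Models and Their Tangent Spaces}
The frequencies are unknown in every model. The models differ in how they parameterize $\m{S}$.
\subsubsection{General Model} All entries of $\m{S}$ are free.
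\subsubsection{Low-Rank Model} Let $R$ be the rank of $\m{S}$. After a permutation of its columns, $\m{S}=\m{\Phi}[\m{I}_R,\tilde{\m{M}}]$, and the parameters are $\m{\Phi}\in\mathbb{C}^{K\times R}$ and $\tilde{\m{M}}\in\mathbb{C}^{R\times(L-R)}$.
\subsubsection{Coherence Model} The matrix $\m{S}$ is given by \eqref{eq:rows}. The parameters are $\m{\rho}$ and $\m{C}$, with one nonzero entry of each row of $\m{C}$ normalized to $1$.

The \emph{tangent space} $\mathcal{T}\subseteq\mathbb{C}^{K\times L}$ of a model is the range of the Jacobian of its parameterization. It is the real subspace of all velocities $\dot{\m{S}}$ obtained by varying the parameters. We denote it by $\mathcal{T}_1$ for the low-rank model and by $\mathcal{T}_2$ for the coherence model.

\subsection{Prior Art: FIM and Constrained CRB}
Let $\m{b}(f)=\m{a}'(f)$ and $\m{B}=[\m{b}(f_1),\dots,\m{b}(f_K)]$. A perturbation $(\m{h},\m{Z})\in\mathbb{R}^K\times\mathbb{C}^{K\times L}$ of $(\m{f},\m{S})$ changes the mean of $\m{Y}$ to first order by $\m{B}\diag(\m{h})\m{S}+\m{A}\m{Z}$. The FIM $\m{F}$ of the general model \cite{SN} is therefore the real symmetric matrix with quadratic form
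\begin{equation}\label{eq:Q}
Q(\m{h},\m{Z})=\frac{2}{\sigma}\left\|\m{B}\diag(\m{h})\m{S}+\m{A}\m{Z}\right\|_F^2 .
\end{equation}
The CRB matrix is $\m{\Theta}=\m{F}^{-1}$. As in \cite{ZY}, all statements concern points where it exists, that is, where $\m{F}\succ\m{0}$.

At such points, taking $\m{h}=\m{0}$ in \eqref{eq:Q} shows that $\m{A}$ has full column rank. Taking $(\m{h},\m{Z})=(\m{e}_k,-\m{x}\m{S}_{k,:})$ gives $\|\m{b}(f_k)-\m{A}\m{x}\|\,\|\m{S}_{k,:}\|>0$ for every $\m{x}\in\mathbb{C}^K$. Hence
\begin{equation}\label{eq:nz}
\rho_k\neq0\quad\text{and}\quad\m{b}(f_k)\notin\col(\m{A})\quad\text{for all }k.
\end{equation}

The constrained CRB matrix of a model with tangent space $\mathcal{T}$ is \cite{GH,Mar,StNg}
\begin{equation}\label{eq:ccrb}
\m{\Theta}^{\mathcal{T}}=\m{\Theta}-\m{\Theta}\m{U}^T(\m{U}\m{\Theta}\m{U}^T)^{-1}\m{U}\m{\Theta},
\end{equation}
where $\m{U}$ has orthonormal rows and null space $\mathbb{R}^K\times\mathcal{T}$. The second term is absent if $\mathcal{T}=\mathbb{C}^{K\times L}$. This is the definition used in \cite{ZY}. We put $\m{\Theta}^{\mathrm{LR}}=\m{\Theta}^{\mathcal{T}_1}$ and $\m{\Theta}^{\mathrm{Cor}}=\m{\Theta}^{\mathcal{T}_2}$, and mark the two diagonal blocks by the subscripts $\m{ff}$ and $\m{SS}$.

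\section{Relationships Between the CRBs}\label{sec:main}
We first state a criterion and the two theorems, and then prove each theorem from the criterion.

\subsection{Main Results}
\begin{proposition}\label{prop:crit}
Let $\m{F}\succ\m{0}$. Then $\m{\Theta}\succeq\m{\Theta}^{\mathcal{T}}$, and:
\begin{enumerate}
\item[(a)] $\m{\Theta}_{\m{SS}}=\m{\Theta}^{\mathcal{T}}_{\m{SS}}$ if and only if $\mathcal{T}=\mathbb{C}^{K\times L}$;
\item[(b)] $\m{\Theta}_{\m{ff}}=\m{\Theta}^{\mathcal{T}}_{\m{ff}}$ if and only if $\m{A}^\dagger\m{B}\diag(\m{h})\m{S}\in\mathcal{T}$ for all $\m{h}\in\mathbb{R}^K$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:ccrb}, $\m{\Theta}-\m{\Theta}^{\mathcal{T}}$ is positive semidefinite, and its quadratic form vanishes at $\m{w}$ exactly when $\m{U}\m{\Theta}\m{w}=\m{0}$. Writing $\m{\Theta}\m{w}=(\m{h},\m{Z})$, this condition reads $\m{Z}\in\mathcal{T}$.

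For $\m{w}=(\m{0},\m{V})$, the matrix $\m{Z}=\m{\Theta}_{\m{SS}}\m{V}$ ranges over all of $\mathbb{C}^{K\times L}$, which gives (a). For $\m{w}=(\m{v},\m{0})$, the vector $\m{h}=\m{\Theta}_{\m{ff}}\m{v}$ ranges over all of $\mathbb{R}^K$. The equation $\m{F}(\m{h},\m{Z})=(\m{v},\m{0})$ says that the gradient of \eqref{eq:Q} in $\m{Z}$ vanishes. Thus $\m{Z}$ is the least-squares solution $-\m{A}^\dagger\m{B}\diag(\m{h})\m{S}$, which gives (b).
\end{proof}

In (b), $-\m{A}^\dagger\m{B}\diag(\m{h})\m{S}$ is the change of the sources that best conceals the frequency change $\m{h}$. Since a nonzero positive semidefinite matrix has positive trace, each strict inequality below only requires showing that two blocks differ.

\begin{theorem}[Rank information {\cite[Theorem 2]{ZY}}]\label{thm:rank}
Let $\m{S}$ be any matrix of rank $R$, and let $\m{F}\succ\m{0}$. Then $\m{\Theta}_{\m{ff}}=\m{\Theta}^{\mathrm{LR}}_{\m{ff}}$. If $R<\min\{K,L\}$, then $\tr(\m{\Theta}_{\m{SS}}-\m{\Theta}^{\mathrm{LR}}_{\m{SS}})>0$.
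\end{theorem}

\begin{theorem}[Coherence structure {\cite[Theorem 3]{ZY}}]\label{thm:coh}
Let $D\ge2$ and $P_d>1$ for some $d$. Whenever $\m{C}$ is pairwise incoherent and $\m{F}\succ\m{0}$, we have $\m{\Theta}\succeq\m{\Theta}^{\mathrm{Cor}}$ and
\begin{equation}\label{eq:src}
\tr(\m{\Theta}_{\m{SS}}-\m{\Theta}^{\mathrm{Cor}}_{\m{SS}})>0 .
\end{equation}
If, in addition, $(\m{f},\m{\rho})$ lies outside a set of measure zero that does not depend on $\m{C}$, then
\begin{equation}\label{eq:freq}
\tr(\m{\Theta}_{\m{ff}}-\m{\Theta}^{\mathrm{Cor}}_{\m{ff}})>0 .
\end{equation}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:rank}}
For any $\m{W}\in\mathbb{C}^{K\times K}$, replacing $\m{\Phi}$ by $\m{\Phi}+t\m{W}\m{\Phi}$ replaces $\m{S}$ by $\m{S}+t\m{W}\m{S}$. Hence $\m{W}\m{S}\in\mathcal{T}_1$, and Proposition \ref{prop:crit}(b) applies with $\m{W}=\m{A}^\dagger\m{B}\diag(\m{h})$. If $R<\min\{K,L\}$, the model has $KL-(K-R)(L-R)<KL$ complex source parameters. So $\mathcal{T}_1$ is a proper subspace, and Proposition \ref{prop:crit}(a) gives the second claim. \qed

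\subsection{Proof of Theorem \ref{thm:coh}}\label{sec:pf}
Relabel so that paths $1$ and $2$ belong to source $1$ and path $K$ belongs to source $D$. By the product rule, any $\m{Z}\in\mathcal{T}_2$ has rows $\m{Z}_{k,:}=\dot\rho_k\m{c}_1+\rho_k\dot{\m{c}}_1$ for $k=1,2$. Therefore $\rho_2\m{Z}_{1,:}-\rho_1\m{Z}_{2,:}$ is a multiple of $\m{c}_1$. For $\m{Z}=\m{x}\m{S}_{K,:}$ with $\m{x}\in\mathbb{C}^K$, this combination equals $(\rho_2x_1-\rho_1x_2)\rho_K\m{c}_D$. Since $\rho_K\ne0$ and $\m{c}_1,\m{c}_D$ are linearly independent,
\begin{equation}\label{eq:test}
\m{x}\m{S}_{K,:}\in\mathcal{T}_2\quad\Longrightarrow\quad\rho_2x_1=\rho_1x_2 .
\end{equation}
As $\rho_2\neq0$, this shows that $\m{e}_1\m{S}_{K,:}\notin\mathcal{T}_2$. Proposition \ref{prop:crit} now gives $\m{\Theta}\succeq\m{\Theta}^{\mathrm{Cor}}$ and \eqref{eq:src}.

Suppose that \eqref{eq:freq} fails, and put $\m{p}=\m{A}^\dagger\m{b}(f_K)$, which depends only on $\m{f}$. Proposition \ref{prop:crit}(b) with $\m{h}=\m{e}_K$ gives $\m{p}\m{S}_{K,:}\in\mathcal{T}_2$, so
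\begin{equation}\label{eq:key}
\rho_2p_1=\rho_1p_2 .
\end{equation}

\emph{Case 1: $p_1\neq0$.} Then $\rho_2=\rho_1p_2/p_1$. Given the other parameters, only one value of $\rho_2$ is possible.

\emph{Case 2: $p_1=0$.} Let $\m{r}$ be the component of $\m{b}(f_K)$ orthogonal to the span of $\m{a}(f_2),\dots,\m{a}(f_K)$. It does not depend on $f_1$, and it is nonzero by \eqref{eq:nz}. Since $p_1=0$, the projection $\m{A}\m{p}$ of $\m{b}(f_K)$ onto $\col(\m{A})$ already lies in that span. Hence $\m{r}=\m{b}(f_K)-\m{A}\m{p}$, which is orthogonal to every column of $\m{A}$. In particular,
\begin{equation}\label{eq:poly}
\m{r}^H\m{a}(f_1)=0 .
\end{equation}
The left side is a nonzero polynomial of degree at most $N-1$ in $e^{i2\pi f_1}$. Given the other frequencies, at most $N-1$ values of $f_1$ are possible.

Thus $(\m{f},\m{\rho})$ lies in one of the Borel sets
\[
\{p_1\ne0,\ \rho_2=\rho_1p_2/p_1\},\qquad\{\m{r}\neq\m{0},\ \m{r}^H\m{a}(f_1)=0\}.
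\]
Neither set involves $\m{C}$. Each has finite sections in one coordinate, and so has measure zero by Fubini's theorem. \qed

\section{Extensions}\label{sec:ext}
The proofs of the main theorems are now complete. This section records two further consequences of the argument.

\subsection{General Arrays and Multidimensional DOAs}
Let $\m{a}:\Omega\to\mathbb{C}^N$ be a smooth array manifold on an open set $\Omega\subseteq\mathbb{R}^q$. Each $f_k$ is now a point of $\Omega$, and $\m{\Theta}_{\m{ff}}$ is the block for all $qK$ frequency coordinates.

\begin{theorem}[General manifolds]\label{thm:gen}
Under their respective assumptions, including $\m{F}\succ\m{0}$, Theorem \ref{thm:rank} and the first assertion of Theorem \ref{thm:coh} hold for every smooth $\m{a}$. If $\Omega$ is connected and $\m{a}$ is real analytic, then all of Theorem \ref{thm:coh} holds.
\end{theorem}
\begin{proof}
Replace $\m{B}\diag(\m{h})$ by $\sum_{\nu=1}^q\m{B}^\nu\diag(\m{h}^\nu)$, where $\m{B}^\nu$ collects the derivatives in the $\nu$-th coordinate. Let $\m{b}$ be the derivative of $\m{a}$ in the first coordinate, and read $\m{h}=\m{e}_k$ as a unit change in the first coordinate of $f_k$. Every step is unchanged except the root count after \eqref{eq:poly}.

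For that step, the function $\phi(f)=\m{r}^H\m{a}(f)$ has partial derivative $\m{r}^H\m{b}(f_K)=\|\m{r}\|^2>0$ at $f_K$. So $|\phi|^2$ is real analytic and not identically zero. On a connected open set, the zero set of such a function has measure zero \cite{Mit}. Fubini's theorem applies as before.
\end{proof}

Theorem \ref{thm:gen} contains the extension to general geometries in \cite[Section IV-A]{ZY} and the multidimensional results \cite[Theorems 4 and 5]{ZY}. It does not require the steering vectors to span $\mathbb{C}^N$. The separate coordinatewise result for planar arrays, \cite[Corollary 1]{ZY}, is not reproved here.

\subsection{A Single Generic Frequency}
Exceptions to \eqref{eq:freq} do exist \cite[Section III-C]{ZY}. For a ULA, however, they can be avoided by moving one frequency, whatever the fading coefficients are.

\begin{proposition}\label{prop:one}
Consider a ULA with $D\geq2$ and some $P_d>1$, labeled as in Section \ref{sec:pf}. Fix any $\m{\rho}$ and $f_2,\dots,f_K$. For all but at most $2N-2$ values of $f_1$, inequality \eqref{eq:freq} holds for every pairwise-incoherent $\m{C}$ with $\m{F}\succ\m{0}$.
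\end{proposition}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Conclusion}\label{sec:con}
We gave a short proof of the comparison of deterministic CRBs due to Zheng and Yang. When the FIM is nonsingular, a frequency change is best concealed by a left multiple of the source matrix. The low-rank model permits every such change, so its frequency bound equals the general one. With two or more pairwise-incoherent sources, one of which has several paths, the coherence model permits all these changes only if the scalar equation \eqref{eq:key} holds. That equation fails for almost all frequencies and fading coefficients.

\appendices
\section{Proof of Proposition \ref{prop:one}}\label{app}
We may assume that $\m{F}\succ\m{0}$ for some $f_1$ and $\m{C}$, since otherwise there is nothing to prove. Then $\rho_2\ne0$, the matrix $\m{A}_0=[\m{a}(f_2),\dots,\m{a}(f_K)]$ has full column rank, and $\m{r}=\m{\Pi}\m{b}(f_K)\neq\m{0}$, where $\m{\Pi}=\m{I}_N-\m{A}_0\m{A}_0^\dagger$. Let $\m{u}^H$ be the first row of $\m{A}_0^\dagger$, so that $\m{u}^H\m{A}_0=\m{e}_1^T$.

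The residual $\m{b}(f_K)-\m{A}\m{p}$ is orthogonal to $\m{\Pi}\m{a}(f_1)$ and to $\m{u}$, because both lie in $\col(\m{A})$. Hence
\begin{align*}
\m{a}(f_1)^H\m{r}&=p_1\|\m{\Pi}\m{a}(f_1)\|^2,\\
\m{u}^H\m{b}(f_K)&=p_1\m{u}^H\m{a}(f_1)+p_2 .
\end{align*}
If \eqref{eq:freq} fails, then \eqref{eq:key} holds. Multiplying \eqref{eq:key} by $\|\m{\Pi}\m{a}(f_1)\|^2$ and substituting these identities gives $\psi(f_1)=0$, where
\begin{align*}
\psi(f)={}&\big(\rho_2+\rho_1\m{u}^H\m{a}(f)\big)\,\m{a}(f)^H\m{r}\\
&-\rho_1\m{u}^H\m{b}(f_K)\,\|\m{\Pi}\m{a}(f)\|^2 .
\end{align*}
This is a trigonometric polynomial of degree at most $N-1$, and its coefficients depend on neither $f_1$ nor $\m{C}$. We have $\m{\Pi}\m{a}(f_K)=\m{0}$ and $\m{a}(f_K)^H\m{r}=0$, and also $\m{u}^H\m{a}(f_K)=0$ because $K\ge3$. Therefore $\psi'(f_K)=\rho_2\|\m{r}\|^2\ne0$. So $\psi$ is not identically zero, and it has at most $2N-2$ zeros in $[-\frac12,\frac12)$. \qed

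\end{document}
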